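# Stability of the Riemannian Cross-covariance under Ricci Curvature Bounds, with a Sharp Rate in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet mean and variance of a random object depend only on distances. The Riemannian cross-covariance of Soto, Wang, Huang and Chen also depends on parallel transport along one particular geodesic, and hence on derivatives of the metric. We bound how far it can move when the distances are slightly wrong.

Let $M$ be a closed manifold of dimension $d\ge3$. Let $N$ be a closed $d$-manifold with $-K\le\mathrm{Ric}\le\Lambda$, $\Lambda\ge3$, whose distances agree with those of $M$ up to $\varepsilon$. We prove that the covariances and correlations of corresponding random objects differ by at most $C\varepsilon^{1/3}\log\Lambda$, with $C$ independent of $N$ and $\Lambda$. In $M$ we assume nondegenerate means and variances, and a margin below the injectivity radius. In $N$ we assume that the geodesic between the means stays minimizing when extended by a fixed length.

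For $d\ge4$, metrics of positive Ricci curvature on the sphere show that both factors are optimal. For $d=3$ they show that the exponent $1/3$ is optimal.

## 1 Introduction

Analyzing random objects on a manifold begins with a choice of metric, and that choice is rarely exact. For means and variances a small error is harmless. If all distances change by at most $\varepsilon$, the Fréchet variance changes by $O(\varepsilon)$ and a nondegenerate Fréchet mean moves by $O(\sqrt\varepsilon)$.

Soto et al. [20] measure the dependence between two random objects by parallel transporting their deviations along the geodesic that joins their means. It is not clear that this statistic is equally robust. Transport involves derivatives of the metric, which approximate distances do not control. Moreover, the two means select a single geodesic, so a statement about almost every geodesic does not apply.

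We show that a lower Ricci bound is almost, but not quite, enough. The upper bound $\Lambda$ is needed, but it enters only through its logarithm. Our results are the following.

1. Under Assumptions 3.1–3.3, in dimension $d\ge3$, an error $\varepsilon$ in the distances changes the covariance and the correlation by at most $C\varepsilon^{1/3}\log\Lambda$.
2. The same bound holds for parallel transport along *every* geodesic that extends by a fixed margin and is shorter, by a fixed margin, than the injectivity radius of the reference manifold.
3. On spheres of dimension $d\ge4$ the bound is sharp in both parameters. There the correlation is uniformly stable exactly when $\log\Lambda=o(\varepsilon^{-1/3})$.

## 2 Background

### 2.1 Riemannian Geometry

All manifolds are smooth, closed and connected. We write $\Gamma_p^q$ for parallel transport along the minimizing geodesic from $p$ to $q$, and $\operatorname{inj}M$ for the injectivity radius.

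A geodesic is *$\tau$-extendable* if it remains minimizing after being prolonged by length $\tau$ at both ends. It is then the only minimizing geodesic between its endpoints.

A Borel map $\varphi:N\to M$ is an *$\varepsilon$-isometry* if its image is $\varepsilon$-dense and
$$|\operatorname{dist}(\varphi x,\varphi y)-\operatorname{dist}(x,y)|\le\varepsilon\qquad\text{for all }x,y\in N.$$
It need not be continuous. Up to a constant factor, the least such $\varepsilon$ is the Gromov–Hausdorff distance.

### 2.2 Related Literature - Covariance

Let $\sigma_X^2(x)=\mathbb E\operatorname{dist}^2(x,X)$, and let $\mu,\nu$ be Fréchet means of $X,Y$. The covariance and correlation of [20] are
$$\operatorname{Cov}_{X,Y}=\mathbb E\langle\Gamma_\mu^\nu\log_\mu X,\log_\nu Y\rangle,\qquad \mathcal R_{X,Y}=\frac{\operatorname{Cov}_{X,Y}}{\sigma_X(\mu)\,\sigma_Y(\nu)}.$$
That paper studies their sampling error for a known metric. Earlier, Abuqrais and Pigoli [1] took both logarithms at a common footpoint. Dubey and Müller [12] used pairwise distances alone, which makes their statistic stable by construction, but on curved spaces it is a different quantity.

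### 2.3 Related Literature - Parallel Transport

Huang and Stump [17] prove stability of geodesics and transport for metrics that are close in $C^1$. Under two-sided sectional curvature bounds and an injectivity radius bound, Fefferman et al. [13] turn an $\varepsilon$-isometry into a map with bi-Lipschitz constant $1+O(\varepsilon^{2/3})$. Their constant grows as a power of the curvature bound. Under fixed two-sided Ricci bounds, the theorems of Anderson [2] and Colding [8] give $C^{1,\alpha}$ convergence to a smooth limit of the same dimension, and so continuity of transport, without a rate.

With only lower curvature bounds, Petrunin [19] constructs a transport in Alexandrov spaces. Gigli and Pasqualetto [14] and Caputo, Gigli and Pasqualetto [4] study transport along almost every curve of a family. We know of no earlier sharp estimate along an individual geodesic under Ricci bounds.

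Our proof adapts the heat flow estimate along geodesics of Colding and Naber [9] and the sharp splitting method of Cheeger, Jiang and Naber [7]. The main new step is Lemma C.2. It shows that each length scale rotates the transported vector by only $O(\varepsilon^{1/3})$.

## 3 Stability of the Riemannian Cross-covariance

The upper bounds are proved in Appendices A–C, and the lower bound in Appendix D. Fix a manifold $M$ of dimension $d\ge3$ and numbers $K\ge0$ and $\tau\in(0,1)$. All constants depend only on $M$, $K$ and $\tau$.

### 3.1 Riemannian Covariance and Correlation

**Assumption 3.1 (Geometry).** $N$ is a $d$-manifold with $-K\le\mathrm{Ric}\le\Lambda$, where $\Lambda\ge3$. The map $\varphi:N\to M$ is an $\varepsilon$-isometry, with $0<\varepsilon\le1$.

No bound on the sectional curvature or the injectivity radius of $N$ is assumed.

**Assumption 3.2 (Objects in $M$).** The random objects $X,Y$ have Fréchet means $\mu,\nu$ and Fréchet variances at least $\tau$. For all $x$,
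$$\sigma_X^2(x)\ge\sigma^2_X(\mu)+\tau\operatorname{dist}^2(x,\mu),$$
and likewise for $Y$. Almost surely, $\operatorname{dist}(\mu,X)$, $\operatorname{dist}(\nu,Y)$ and $\operatorname{dist}(\mu,\nu)$ are at most $\operatorname{inj}M-\tau$.

**Assumption 3.3 (Objects in $N$).** The random objects $X',Y'$ satisfy $\operatorname{dist}(\varphi X',X)\le\varepsilon$ and $\operatorname{dist}(\varphi Y',Y)\le\varepsilon$ almost surely. They have Fréchet means $\mu',\nu'$ at which their logarithms are almost surely unique. Either $\mu'=\nu'$, or the geodesic from $\mu'$ to $\nu'$ is $\tau$-extendable.

The last condition is a quantitative form of the unique-geodesic requirement in [20].

**Theorem 3.4 (Stability).** *Under Assumptions 3.1–3.3,*
$$|\operatorname{Cov}_{X',Y'}-\operatorname{Cov}_{X,Y}|+|\mathcal R_{X',Y'}-\mathcal R_{X,Y}|\le C\varepsilon^{1/3}\log\Lambda .$$

Thus, if $N$ is the true geometry, a consistent estimator computed in the working geometry $M$ has asymptotic error at most $C\varepsilon^{1/3}\log\Lambda$.

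### 3.2 Parallel Transport and Logarithms

Theorem 3.4 follows from two geometric estimates.

**Theorem 3.5 (Transport).** *There is $c>0$ with the following property. Suppose Assumption 3.1 holds and $\varepsilon^{1/3}\log\Lambda\le c$. Then there are linear maps $\Phi_x:T_xN\to T_{\varphi x}M$, for all $x\in N$, such that*
$$\|\Phi_x\Phi_x^{\top}-I\|\le C\varepsilon^{2/3}\log\Lambda .$$
*Every $\tau$-extendable geodesic of $N$ from $p$ to $q$, of length at most $\operatorname{inj}M-\tau$, satisfies*
$$\|\Phi_q\Gamma_p^q-\Gamma_{\varphi p}^{\varphi q}\Phi_p\|\le C\varepsilon^{1/3}\log\Lambda .$$

Logarithms taken at a Fréchet mean behave better, because minimality of the mean removes the factor $\log\Lambda$.

**Proposition 3.6.** *Under Assumptions 3.1–3.3, if $\varepsilon^{1/3}\log\Lambda\le c$, then*
$$\mathbb E\big|\log_{\mu'}X'-\Phi_{\mu'}^\top\log_{\varphi\mu'}X\big|\le C\varepsilon^{1/3}.$$

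### 3.3 Sharpness

**Theorem 3.7 (Lower bound).** *Let $M$ be the unit sphere $\mathbb S^d$, $d\ge3$. There are random objects $X,Y$ with $\mathcal R_{X,Y}=0$, and positive constants $c,\tau_0,\varepsilon_0,\Lambda_0$ depending only on $d$, with the following property.*

*For all $\varepsilon\le\varepsilon_0$ and $\Lambda\ge\Lambda_0$ there is a metric on $N=\mathbb S^d$ with $0<\mathrm{Ric}\le\Lambda$ such that Assumptions 3.1–3.3 hold with $\tau=\tau_0$, $\varphi=\mathrm{id}$ and $(X',Y')=(X,Y)$. The means and variances are unchanged, but*
$$\mathcal R_{X',Y'}\ge\begin{cases}c\min\{1,\varepsilon^{1/3}\log\Lambda\},&d\ge4,\\ c\min\{1,\varepsilon^{1/3}\sqrt{\log\Lambda}\},&d=3.\end{cases}$$
*If $d\ge4$ and $\varepsilon^{1/3}\log\Lambda\ge1/c$, the metric can instead be chosen to give $\mathcal R_{X',Y'}$ any value in $[-1,1]$.*

**Corollary 3.8.** *Let $M=\mathbb S^d$ with $d\ge4$, and let $\tau\le\tau_0$, $\varepsilon\le\varepsilon_0$, $\Lambda\ge\Lambda_0$. Over all configurations satisfying Assumptions 3.1–3.3,*
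$$\sup|\mathcal R_{X',Y'}-\mathcal R_{X,Y}|\asymp\min\{1,\varepsilon^{1/3}\log\Lambda\}.$$

**Remark 3.9.** The lower bound applies to any procedure that is given the joint law exactly and the distances up to $\varepsilon$. The round distances are a valid input for both metrics in Theorem 3.7, so on one of them the procedure errs by at least half the gap.

## 4 Examples

### 4.1 Sphere

Let $z$ be arclength along a great circle, called the axis. Let $r$ be the distance to the axis and $\theta\in\mathbb S^{d-2}$ the normal direction. The metrics of Theorem 3.7 are
$$g'=dr^2+\cos^2r\,dz^2+a^2\,|d\theta-wJ\theta\,dz|^2,\qquad a=(1-u)\sin r. \tag{1}$$
Here $J$ generates the rotations of one normal plane, and $u(r,z)$, $w(r,z)$ are supported in a tube of radius $\varepsilon^{1/3}$ about the axis. The tube lies between the means and does not meet the data.

The function $u$ makes the cross-section slightly conical over about $\log\Lambda$ scales. The positive curvature of the cone compensates for a small twist $w$ at each scale, and these twists add up on the axis. Slowly varying cones were used for other purposes by Colding and Naber [9, 10].

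### 4.2 Kendall's Shape Space

The space of planar shapes with $k\ge4$ landmarks is $\mathbb{CP}^{k-2}$. It is closed, has dimension $2k-4$, and has injectivity radius $\pi/2$. Theorem 3.4 therefore applies with this space as $M$. It bounds the change in a shape correlation when Kendall's metric is replaced by another one satisfying the assumptions.

## 5 Discussion

Under our assumptions, the Riemannian correlation tolerates errors in the distances until the curvature is exponentially large in $\varepsilon^{-1/3}$. Beyond that point, on spheres of dimension at least four, a perturbation away from the data can give it any value.

Three questions remain. For $d=3$ our bounds differ by a factor $\sqrt{\log\Lambda}$. We have not determined the rate for geodesics that do not extend. Finally, our reference manifold is compact, so the cone of positive definite matrices is not covered.

## Appendix A. Analysis under Ricci Bounds

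In Appendices A–C, Assumption 3.1 holds, and we put
$$\rho=\varepsilon^{1/3},\qquad\delta=\rho^2,\qquad L=\log\Lambda,\qquad\eta=\rho L.$$
We assume that $\eta$ is below a small constant. In particular $\delta L\le\rho$. We write $\operatorname{av}_B$ for the average over $B$, and $\Delta_0$ for the Euclidean Laplacian.

The bilinear form
$$Q(f,h)=\langle\operatorname{Hess}f,\operatorname{Hess}h\rangle+\mathrm{Ric}(\nabla f,\nabla h)+K\langle\nabla f,\nabla h\rangle$$
is pointwise positive semidefinite. Put $Q(f)=Q(f,f)$. When we rescale the metric, we rescale $K$ accordingly. For harmonic $f,h$, Bochner's formula reads
$$\Delta\langle\nabla f,\nabla h\rangle=2Q(f,h)-2K\langle\nabla f,\nabla h\rangle. \tag{2}$$

We use Laplacian and volume comparison, the $L^1$ and $L^2$ Poincaré inequalities, and the Li–Yau estimates. We also use the following standard consequences of $\mathrm{Ric}\ge-K$ on small balls $B_r=B_r(y)$; see [5, 6, 18]. Boundary values are taken in the Sobolev sense. By covering, $r/2$ may be replaced by any fixed fraction of $r$.

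**(T1)** $\sup_{B_{r/2}}(|w|+r|\nabla w|)\lesssim\operatorname{av}_{B_r}|w|+r^2\sup_{B_r}|\Delta w|$.

**(T2)** If $w\le0$ on $\partial B_r$ and $\Delta w\ge-A$ with $A\ge0$, then $w\lesssim Ar^2$. If $w=0$ on $\partial B_r$, then
$$\int_{B_r}|w|+r\int_{B_{r/2}}|\nabla w|\lesssim r^2\int_{B_r}|\Delta w|.$$
When balls have volume comparable to Euclidean ones, the Dirichlet Green function is $\lesssim\operatorname{dist}^{2-d}$.

**(T3)** If $w\ge0$ and $\Delta w\le A$ on $B_r$, with $A\ge0$, then $\operatorname{av}_{B_{r/2}}w\lesssim w(y)+Ar^2$.

**(T4)** There is a cutoff $0\le\chi\le1$, supported in $B_r$ and equal to $1$ on $B_{r/2}$, with $r|\nabla\chi|+r^2|\Delta\chi|\lesssim1$. Integrating Bochner's formula against it gives, for any constant $A$,
$$\operatorname{av}_{B_{r/2}}Q(w)\lesssim\operatorname{av}_{B_r}\Big(r^{-2}\big||\nabla w|^2-A\big|+K|\nabla w|^2+r^{-1}|\nabla w||\Delta w|+|\Delta w|^2\Big).$$

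Two qualitative theorems are also needed.

**(T5)** ([6, 8, 16]) Consider balls of a fixed radius whose lower Ricci bounds tend to $0$ and whose volumes tend to the Euclidean volume. They converge to the Euclidean ball in the measured Gromov–Hausdorff sense. Uniformly bounded harmonic functions subconverge to Euclidean harmonic functions, and the inner products of their gradients converge strongly in $L^1_{\rm loc}$.

**(T6)** ([2]) Suppose $r^2|\mathrm{Ric}|$ is small and all balls in $B_r(y)$ have nearly Euclidean volume. Then $B_{cr}(y)$ has harmonic coordinates in which the metric, rescaled to $r=1$, is uniformly elliptic and bounded in $C^{1,1/2}$.

## Appendix B. Harmonic Charts

**Lemma B.1.** *For each $x\in N$ there is a harmonic map $b=b_x:B_{40\rho}(x)\to T_{\varphi x}M\cong\mathbb R^d$ with*
$$|b-\log_{\varphi x}\circ\,\varphi|\lesssim\varepsilon .$$
*On $B_{30\rho}(x)$ we have $|\nabla b|\lesssim1$. The Gram matrix $G^{jk}=\langle\nabla b^j,\nabla b^k\rangle$ satisfies*
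$$\operatorname{av}_{B_{10\rho}(x)}|G-I|\lesssim\delta,\qquad \rho^2\operatorname{av}_{B_{5\rho}(x)}Q(b^j)\lesssim\delta .$$
*Every ball of $N$ of radius at most $\rho$ has Euclidean volume up to a factor $1+O(\delta)$.*

*Proof.* Rescale so that $\rho=1$, and write $B_r=B_r(x)$. Then $\mathrm{Ric}\ge-K\delta$. The map $\psi=\log_{\varphi x}\circ\varphi$ distorts distances on $B_{100}$ by $O(\delta)$. For $|z|\le60$ choose, measurably, $z'\in N$ with $|\psi(z')-z|\lesssim\delta$.

*Barriers.* Let $k\ge0$ be smooth, nonincreasing, constant near $0$ and supported in $[0,1]$, with $\int_{\mathbb R^d} k(|z|)\,dz=1$. Every polynomial $P$ is the convolution of $k(|\cdot|)$ with a polynomial $p$. Take $A=\sup_{|z|\le60}|p|$ and set
$$U_P(y)=\int_{|z|\le60}k(\operatorname{dist}(y,z'))\,(A+p(z))\,dz-A .$$
Since $k'\le0$ and $A+p\ge0$, Laplacian comparison gives, on $B_{50}$,
$$U_P=P\circ\psi+O(\delta),\qquad\Delta U_P\ge(\Delta_0P)\circ\psi-C\delta. \tag{3}$$

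Let $b^j$ be harmonic on $B_{40}$ with boundary values $U_{z_j}$. Applying (T2) to $U_{z_j}-b^j$ and to $U_{-z_j}+b^j-C\delta$ gives $|b-\psi|\lesssim\delta$. The gradient bound follows from (T1).

*Gram matrix.* Fix a unit vector $e$ and put $g=|\nabla(e\cdot b)|^2=\frac12\Delta(e\cdot b)^2$. Use (3) with $P=\pm\frac12(e\cdot z)^2$ and integrate by parts twice. For the cutoff $\chi$ of a ball $B_r(y)\subset B_{30}$ this gives
$$\Big|\int\chi\,(g-1)\Big|\lesssim\delta r^{-2}\operatorname{vol}B_r(y). \tag{4}$$

Put $s(y)=30-\operatorname{dist}(x,y)$, and let $y$ maximize $s^2(g-1)$ on $\overline B_{30}$. Suppose the maximum is positive, and put $S=g(y)-1$ and $r=\lambda s(y)$, with $\lambda$ a small constant. On $B_r(y)$ the function $(1-\lambda)^{-2}S-(g-1)$ is nonnegative. It is $O(\lambda S)$ at $y$, and by (2) its Laplacian is at most $C\delta$. By (T3), its average over $B_{r/2}(y)$ is $O(\lambda S+\delta)$.

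For small fixed $\lambda$, (4) on $B_{r/2}(y)$ now gives $s(y)^2S\lesssim\delta$. Hence $g\le1+C\delta$ on $B_{20}$. Applying (4) on $B_{20}$ gives $\operatorname{av}_{B_{10}}|g-1|\lesssim\delta$. Polarization and (T4) yield the bounds on $G$ and $Q$.

*Volume.* We use a weak-type argument, as in [11]. Let $\mathfrak m$ and $\sigma$ be the pushforwards under $b$ of the normalized volume of $B_{10}$ and of $I-G$ times that measure. Then $\|\sigma\|\lesssim\delta$. Harmonicity of $b$ gives $\partial_j\mathfrak m=\sum_k\partial_k\sigma^{jk}$ on $\{|z|<5\}$.

Mollify both measures, and put $\mathcal T\sigma=\Delta_0^{-1}\sum\partial_j\partial_k\sigma^{jk}$. Then $\mathfrak m-\mathcal T\sigma$ is harmonic on $\{|z|<4\}$. Convolving with a fixed radial bump shows that its gradient is $O(\delta)$ on the unit ball and, by volume doubling, that its value at $0$ is bounded below. So $\mathfrak m-\mathcal T\sigma\ge c>0$ on the unit ball.

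At a point of $\{|z|<1-C\delta\}\setminus b(\overline B_1)$, all sufficiently fine mollifications of $\mathfrak m$ vanish. The weak $(1,1)$ bound for $\mathcal T$ and Fatou's lemma show that this set has measure $O(\delta)$. The Jacobian of $b$ is at most $1+C\delta$, so $\operatorname{vol}B_1$ is at least $1-C\delta$ times the Euclidean volume. Bishop–Gromov comparison finishes the proof. ∎

**Lemma B.2.** *For $y\in B_{4\rho}(x)$ and $r\le\rho$,*
$$r^2\operatorname{av}_{B_r(y)}Q(b^j)\lesssim\delta .$$

*Proof.* Write $[f]_r=(r^2\operatorname{av}_{B_r(y)}Q(f))^{1/2}$, which is a seminorm. It suffices to find a fixed $\lambda\in(0,\frac18)$ such that
$$[b^j]_{\lambda r}\le\tfrac12[b^j]_r+C\sqrt\delta\qquad(r\le\rho/20). \tag{5}$$
The lemma then follows by iteration from Lemma B.1. Rescale so that $r=1$. Balls are centered at $y$ unless indicated, and $o(1)$ refers to $\delta\to0$.

*A comparison frame.* For $z\in B_2$ put $q_z=\operatorname{dist}^2(z,\cdot)$. The measure $2d+C\delta-\Delta q_z$ is nonnegative on $B_{20}(z)$. Its integral against $(400-q_z)_+$ is
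$$(2d+C\delta)\int(400-q_z)_+-4\int_{B_{20}(z)}q_z .$$
This is $O(\delta)$ by the volume estimate in Lemma B.1.

Let $\Delta w_z=2d$ on $B_8$, with boundary values $q_z$. By (T2), $w_z-q_z$ and its gradient are $O(\delta)$ in $L^1(B_4)$. Both $\nabla w_z$ and $\nabla q_z$ are bounded there, and $|\nabla q_z|^2=4q_z$. Hence $|\nabla w_z|^2-4w_z$ is $O(\delta)$ in $L^1(B_4)$. Integrate the identity
$$\tfrac12\Delta(|\nabla w_z|^2-4w_z)=|\operatorname{Hess}w_z-2g_N|^2+\mathrm{Ric}(\nabla w_z,\nabla w_z)$$
against a cutoff. It follows that each harmonic function $\beta=\frac12(w_y-w_z)$ satisfies $[\beta]_1\lesssim\sqrt\delta$.

By (T5) we can choose $d$ points $z$ that approximate the Euclidean basis vectors. The resulting functions $\beta^1,\dots,\beta^d$ have bounded gradients on $B_1$, and their Gram matrix is $I+o(1)$ in $L^1(B_1)$.

*Decay.* Choose a bounded vector $a$ such that $e=b^j-a\cdot\beta$ satisfies $\operatorname{av}_{B_1}\langle\nabla e,\nabla\beta^k\rangle=0$ for all $k$. Put $S^2=\operatorname{av}_{B_1}|\nabla e|^2$. By the Poincaré and Chebyshev inequalities, there is a point at which the Gram matrix of $\beta$ is at least $I/2$ and
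$$|\nabla e|\ge S-C[e]_1,\qquad|\langle\nabla e,\nabla\beta^k\rangle|\lesssim[e]_1+S\sqrt\delta\quad\text{for all }k.$$
The vectors $\nabla\beta^k$ form a basis at that point. Therefore $S\lesssim[e]_1\le[b^j]_1+C\sqrt\delta$.

If $S>0$, the harmonic function $e/S$ has bounded gradient on $B_{1/2}$. For its Euclidean limits, the squared gradient is uniformly Lipschitz on $B_{1/4}$. So (T5) and (T4) give $[e]_\lambda^2\le(C\lambda+o(1))S^2$. Finally,
$$[b^j]_\lambda\le[e]_\lambda+C_\lambda\sqrt\delta .$$
Taking first $\lambda$ and then $\delta$ small proves (5). ∎

The upper Ricci bound enters only through the next lemma.

**Lemma B.3.** *On $B_\rho(x)$ we have $|G-I|\lesssim\delta L$. There the functions*
$$Z^{jkl}=\operatorname{Hess}b^j(\nabla b^k,\nabla b^l)$$
*are $O(\eta\sqrt\Lambda)$, and they vary by $O(\eta)$ on balls of radius $\rho\Lambda^{-3/2}$.*

*Proof.* We begin on $B_{4\rho}(x)$ and shrink this ball at each step. Put $r_1=\rho/\sqrt\Lambda$, so that $r_1^2|\mathrm{Ric}|\lesssim\delta$.

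By Lemma B.2, the mean oscillation of $G$ is $O(\sqrt\delta)$ at every scale. Summing over $O(L)$ dyadic scales gives $\operatorname{av}_{B_{r_1}(y)}G=I+O(\eta)$. By (T6) and Schauder estimates, $b$ has scale-invariant $C^{2,1/2}$ bounds at scale $r_1$. Thus $G$ is $C/r_1$-Lipschitz, and its small mean oscillation forces $|G-I|\le\frac12$ pointwise.

The identity
$$2Z^{jkl}=\langle\nabla b^k,\nabla G^{jl}\rangle+\langle\nabla b^l,\nabla G^{jk}\rangle-\langle\nabla b^j,\nabla G^{kl}\rangle \tag{6}$$
now gives $|\operatorname{Hess}b|\lesssim|\nabla G|$. By (2), $|\Delta G|\lesssim|\nabla G|/r_1+\Lambda$. Interior $W^{2,p}$ estimates [15] in the coordinates of (T6) give, for any constant matrix $G_0$,
$$r_1|\nabla G|+r_1^{3/2}[\nabla G]_{C^{1/2}}\lesssim\operatorname{av}_{B_{cr_1}(y)}|G-G_0|+\delta\quad\text{on }B_{cr_1/2}(y). \tag{7}$$
Taking for $G_0$ the local average gives $|\operatorname{Hess}b|\lesssim\sqrt\delta/r_1=\sqrt\Lambda$. Hence $Q(b^j)\lesssim\Lambda$.

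On $B_{\rho/4}(y)$, split $G-I$ into a harmonic function and a Green potential. By (2), the potential at $y$ is at most a constant times
$$\sum_{r=2^{-i}\rho/4}r^2\operatorname{av}_{B_r(y)}\Big(1+\sum_jQ(b^j)\Big)\lesssim\delta L+\Lambda r_1^2\lesssim\delta L .$$
Here we used Lemma B.2 for $r\ge r_1$ and the pointwise bound for $r<r_1$. The harmonic part is $O(\delta)$ at $y$, by Lemma B.1, (T2) and (T1).

Thus $|G-I|\lesssim\delta L$. Now use (7) with $G_0=I$, together with (6), and note that $\delta L/r_1=\eta\sqrt\Lambda$. ∎

## Appendix C. Stability Proofs

Let $\gamma:[0,\ell]\to N$ be a $\tau$-extendable geodesic of unit speed. The next lemma is the estimate of [9], with the Ricci term retained.

**Lemma C.1.** *For $r\le\rho$ there are smooth functions $h_r$ with $|\nabla h_r|\lesssim1$ such that, on each ball $B_{40r}(\gamma(t))$,*
$$|\Delta h_r|\lesssim1,\qquad|h_r-h_{r/2}|\lesssim r^2 .$$
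*Moreover $\int_0^\ell\kappa_r^2\,dt\lesssim1$, where*
$$\kappa_r(t)^2=1+\operatorname{av}_{B_{40r}(\gamma(t))}Q(h_r)+r^{-2}|\nabla h_r(\gamma(t))-\gamma'(t)|^2 .$$

*Proof.* Choose a smooth convex function $k$, constant near $0$, with $k(s)=s$ for $s\ge\tau/2$. Put
$$f=k(\operatorname{dist}(\gamma(-\tau),\cdot)),\qquad\tilde f=k(\operatorname{dist}(\gamma(\ell+\tau),\cdot)).$$
Both are $1$-Lipschitz with Laplacian at most $C$. Also $f+\tilde f\ge\ell+2\tau$, with equality on $\gamma$.

Let $P_s$ be the heat semigroup and $f_s=P_sf$. Then $P_sf\le f+Cs$ and $P_s\tilde f\le\tilde f+Cs$. It follows that $|f_s-f|\lesssim s$ on $\gamma$.

The function $C-\Delta f_s$ is a nonnegative solution of the heat equation. At $\gamma(t)$ its time integral over $[0,3s]$ is $O(s)$. The Li–Yau Harnack inequality gives $|\Delta f_s|\lesssim1$ within distance $80\sqrt s$ of $\gamma$, for $s\le1$. Also $|\nabla f_s|\le e^{Ks}$. The pointwise claims follow for
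$$h_r=r^{-2}\int_{r^2}^{2r^2}f_s\,ds .$$

Since $\int_0^\ell\langle\nabla f_s,\gamma'\rangle\,dt=\ell+O(s)$, we have
$$\int_0^\ell|\nabla f_s-\gamma'|^2\,dt\lesssim s,\qquad\int_0^\ell(1-|\nabla f_s|^2)\,dt\lesssim s. \tag{8}$$
Bochner's formula gives $(\partial_s-\Delta)|\nabla f_s|^2=-2Q(f_s)+2K|\nabla f_s|^2$. Hence
$$2\int_{r^2}^{2r^2}P_{3r^2-s}Q(f_s)\,ds\le1+Cr^2-|\nabla f_{3r^2}|^2 .$$
By the heat kernel lower bound and convexity of $Q$, the left side at $\gamma(t)$ is at least $cr^2\operatorname{av}_{B_{40r}(\gamma(t))}Q(h_r)$. Integrate in $t$ and use (8). ∎

Let $\mathcal S$ consist of the scales $2^{-i}\rho/100$, from $i=0$ down to the first one that is at most $\rho\Lambda^{-3/2}/100$. There are $O(L)$ of them. Put
$$\Theta(t)=L+\sum_{r\in\mathcal S}\kappa_r(t),\qquad\text{so that}\qquad\int_0^\ell\Theta\,dt\lesssim L. \tag{9}$$

**Lemma C.2.** *Let $b=b_x$ and $y=\gamma(t)\in B_{\rho/2}(x)$. The matrix $\Omega^{jk}=\operatorname{Hess}b^j(\gamma'(t),\nabla b^k)$ satisfies*
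$$|\Omega|\lesssim\Theta(t),\qquad|\Omega-\Omega^\top|\lesssim\rho\,\Theta(t).$$

*Proof.* By Lemma B.3 and path lifting, $b$ has an inverse branch through $y$ on the Euclidean ball of radius $\rho/3$ about $b(y)$. Let $U_r$ be the resulting coordinate balls. They lie between $B_{0.9r}(y)$ and $B_{1.1r}(y)$, and (T1)–(T4) apply to them. Write $\partial$ for coordinate derivatives. Then $\Delta=\sum G^{jk}\partial_j\partial_k$, with $G=I+O(\rho)$.

For an $\mathbb R^d$-valued function $u$, let $\Pi_ru$ be the harmonic function on $U_r$ with the same boundary values. Define the matrix
$$D_ru=\big(\langle\nabla(\Pi_ru)^j,\nabla b^k\rangle(y)\big)_{jk}.$$

*Step 1: comparison with Euclidean harmonic functions.* Let $v$ be harmonic on $U_{4r}$, with $|v|\le1$. Let $v_0$ solve $\Delta_0v_0=0$ on $U_{3r}$, with boundary values $v$.

In divergence form, the equation for $v$ has coefficients $I+O(\rho)$. Testing with $v-v_0$ and using the Poincaré inequality gives $\operatorname{av}_{U_{3r}}|v-v_0|\lesssim\rho$. On $U_{2r}$ we have $|\Delta v_0|\lesssim\rho/r^2$. By (T1),
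$$|\partial v-\partial v_0|\lesssim\rho/r\quad\text{on }\overline U_r. \tag{10}$$

On $\overline U_r$ it follows that $db(\nabla v)=G\,\partial v=\partial v_0+O(\rho/r)$. Also $|\Delta\partial v_0|\lesssim\rho/r^3$ there. For $s\in\{r,r/2\}$, apply (T2) and (T1) to $\Pi_s(db(\nabla v))-\partial v_0$. This gives
$$D_s(db(\nabla v))=\partial^2v_0(y)+O(\rho/r^2). \tag{11}$$
The leading term is *symmetric* and of size $O(r^{-2})$.

*Step 2: a matrix at each scale.* For $r\in\mathcal S$, let $H_r$ be harmonic on $U_{32r}$ with boundary values $h_r$. Write $\kappa_r=\kappa_r(t)$. Lemma C.1, (T2), (T1) and (T4) give
$$|H_r-h_r|\lesssim r^2,\qquad\sup_{U_{16r}}|\nabla(H_r-h_r)|\lesssim r,\qquad\operatorname{av}_{U_{8r}}Q(H_r)\lesssim\kappa_r^2 .$$

Put $u_r=db(\nabla H_r)$ and $A_r=D_ru_r$. By (2), the Cauchy–Schwarz inequality for $Q$, and Lemma B.2,
$$r\operatorname{av}_{U_{8r}}|\Delta u_r|\lesssim\sqrt\delta\,\kappa_r+r\lesssim\rho\kappa_r. \tag{12}$$

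Let $a_r$ be the average of $\partial H_r$ over $U_{8r}$. We have $|\partial^2H_r|\lesssim|\operatorname{Hess}H_r|+|\operatorname{Hess}b|$, and $H_r-a_r\cdot b$ is harmonic. The Poincaré inequality and (T1) give
$$\sup_{U_{4r}}|\partial H_r-a_r|\lesssim r\kappa_r+r\big(\operatorname{av}_{U_{8r}}|\operatorname{Hess}b|^2\big)^{1/2}. \tag{13}$$

*Step 3: consecutive scales.* We have
$$A_r-A_{r/2}=(D_r-D_{r/2})u_r+D_{r/2}\big(db(\nabla(H_r-H_{r/2}))\big).$$
The function $\Pi_ru_r-\Pi_{r/2}u_r$ is harmonic on $U_{r/2}$. By (T2) and (12), its mean absolute value is $O(r\rho\kappa_r)$. So the first term is $O(\rho\kappa_r)$, by (T1).

The function $H_r-H_{r/2}$ is harmonic and $O(r^2)$ on $U_{4r}$. By (11), the second term is a bounded symmetric matrix plus $O(\rho)$.

*Step 4: the largest scale.* Here $r\asymp\rho$, so (13) is $O(r\kappa_r)$ by Lemma B.2. Write
$$u_r=db(\nabla(H_r-a_r\cdot b))+(G-I)a_r+a_r .$$
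Apply (11) to the first term, after subtracting a constant from $H_r-a_r\cdot b$. The second term contributes $O(\delta L/r)=O(\eta)$ to $A_r$, and the third contributes nothing. Thus $A_r$ is a symmetric matrix of size $O(\kappa_r)$ plus $O(\eta+\rho\kappa_r)$.

*Step 5: the smallest scale.* Here $r\le\rho\Lambda^{-3/2}/100$, and (13) is $O(r\kappa_r+r\sqrt\Lambda)$. Also $\nabla H_r(y)=\gamma'(t)+O(r\kappa_r)$. By Lemma B.3, on $U_{4r}$,
$$\operatorname{Hess}b^j(\nabla H_r,\nabla b^k)=\sum_lZ^{jlk}\partial_lH_r=\Omega^{jk}+O(\eta+\rho\kappa_r).$$

The function $F=\Omega\,G(y)^{-1}b$ is harmonic, and $D_rF=\Omega$. Lemma B.3 also gives $\langle\nabla F^j,\nabla b^k\rangle=\Omega^{jk}+O(\eta)$ on $U_{4r}$. Differentiating $u_r^j=\langle\nabla b^j,\nabla H_r\rangle$, we obtain
$$\langle\nabla(u_r-F)^j,\nabla b^k\rangle=\operatorname{Hess}H_r(\nabla b^j,\nabla b^k)+O(\eta+\rho\kappa_r). \tag{14}$$

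Put $v=\Pi_ru_r-F$. By (14), (12), the Poincaré inequality, (T2) and (T1), $v$ is within $O(r\kappa_r)$ of a constant on $U_{r/2}$. Use (10) at scale $r/8$, the Euclidean mean value property, and then (T2) with (12). Taking averages in Lebesgue measure,
$$\partial v(y)=\operatorname{av}_{U_{r/8}}\partial v+O(\rho\kappa_r)=\operatorname{av}_{U_{r/8}}\partial(u_r-F)+O(\rho\kappa_r).$$
Now $A_r-\Omega=\partial v(y)\,G(y)$. By (14) and $G=I+O(\rho)$, this is a symmetric matrix of size $O(\kappa_r)$ plus $O(\eta+\rho\kappa_r)$.

Adding Steps 3–5 over the scales shows that $\Omega$ is a symmetric matrix of size $O(\Theta(t))$ plus $O(\rho\,\Theta(t))$. ∎

**Proof of Theorem 3.5.** Let $\Phi_x$ be the differential of $b_x$ at $x$. The first claim is in Lemma B.3.

Let $V$ be a unit parallel field along the geodesic $\gamma$ from $p$ to $q$. Divide $[0,\ell]$ into $O(1/\rho)$ intervals $[t_i,t_{i+1}]$ of length at most $\rho/4$, and put $x_i=\gamma(t_i)$.

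On the $i$th interval use the chart $b=b_{x_i}$, and put $\zeta=db(V)$. Then
$$\zeta'=\Omega G^{-1}\zeta,\qquad G'=\Omega+\Omega^\top .$$
Since $|G-I|\lesssim\delta L\le\rho$, Lemma C.2 gives
$$\big(\zeta-\tfrac12(G-I)\zeta\big)'=\tfrac12(\Omega-\Omega^\top)\zeta+O(\rho|\Omega|)=O(\rho\,\Theta).$$
So $\zeta$ changes by $O\big(\delta L+\rho\int_{t_i}^{t_{i+1}}\Theta\big)$ over the interval.

Let $\Gamma_i=\Gamma_{\varphi x_i}^{\varphi x_{i+1}}$. At scale $\rho$ in $M$, the map $\log_{\varphi x_{i+1}}-\Gamma_i\log_{\varphi x_i}$ is constant up to $O(\rho^3)$. Hence the harmonic map $b_{x_{i+1}}-\Gamma_ib_{x_i}$ is constant up to $O(\varepsilon)$ on $B_\rho(x_{i+1})$. By (T1), its differential at $x_{i+1}$ is $O(\delta)$. Therefore
$$|\Phi_{x_{i+1}}V(t_{i+1})-\Gamma_i\Phi_{x_i}V(t_i)|\lesssim\delta L+\rho\int_{t_i}^{t_{i+1}}\Theta\,dt .$$
By (9), these errors sum to $O(\delta L/\rho+\rho L)=O(\eta)$.

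It rem333ains to compare the product of the $\Gamma_i$ with $\Gamma_{\varphi p}^{\varphi q}$. The broken geodesic through $\varphi p,\varphi x_i,\varphi q$ is minimizing up to $3\varepsilon$. Let $\alpha$ be its exterior angle and $s$ the length of its shorter leg. Toponogov's theorem in $M$ gives $\alpha^2s\lesssim\varepsilon$. Prolonging the longer leg by $s$ therefore ends within $O(\sqrt\varepsilon)$ of the other endpoint.

The logarithm maps of $M$ are uniformly Lipschitz up to radius $\operatorname{inj}M-\tau/2$. So $\varphi x_i$ is within $O(\sqrt\varepsilon)$ of the corresponding point of the geodesic from $\varphi p$ to $\varphi q$. The two transports thus differ by the holonomies of $O(1/\rho)$ quadrilaterals of perimeter $O(\rho)$. Each holonomy is $I+O(\rho^2)$, for a total error $O(\rho)$. ∎

**Proof of Proposition 3.6.** Uniformly on $N$, $\sigma_{X'}^2=\sigma_X^2\circ\varphi+O(\varepsilon)$. With Assumption 3.2 this gives
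$$\operatorname{dist}(\varphi\mu',\mu)\lesssim\sqrt\varepsilon,\qquad\sigma_{X'}^2(\mu')=\sigma_X^2(\mu)+O(\varepsilon). \tag{15}$$

Let $b=b_{\mu'}$, and let $U_r$ be its coordinate balls about $\mu'$. Put $w=\operatorname{dist}^2(\cdot,X')$. For $r\le\rho/4$, let $W_r$ be harmonic on $U_r$ with boundary values $w$.

Since $\Delta w\le C$, (T2) gives $W_r\le w+Cr^2$. Thus $W_{r/2}-W_r+Cr^2$ is harmonic and nonnegative on $U_{r/2}$. Its value at $\mu'$ is at most $w(\mu')-W_r(\mu')+2Cr^2$.

The point $\mu'$ minimizes $\mathbb Ew$. By the maximum principle, $\mathbb EW_r(\mu')\ge\mathbb Ew(\mu')$. So (T3) and (T1) give
$$\mathbb E|\nabla W_{r/2}(\mu')-\nabla W_r(\mu')|\lesssim r .$$

Almost surely $w$ is differentiable at $\mu'$, with gradient $-2\log_{\mu'}X'$. Comparing $w$ with its tangent affine function of $b$, which is harmonic, shows that $\nabla W_r(\mu')$ converges to this gradient as $r\to0$. Summing over dyadic scales gives
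$$\mathbb E|\nabla W_{\rho/4}(\mu')+2\log_{\mu'}X'|\lesssim\rho .$$

On $U_{\rho/4}$, Taylor's formula in $M$ and Lemma B.1 give
$$w=\text{const}-2\langle\log_{\varphi\mu'}X,b\rangle+O(\rho^2).$$
By the maximum principle, the same expansion holds for $W_{\rho/4}$. Then (T1) gives $\nabla W_{\rho/4}(\mu')=-2\Phi_{\mu'}^\top\log_{\varphi\mu'}X+O(\rho)$. ∎

**Proof of Theorem 3.4.** Covariances and correlations are uniformly bounded, so we may assume that $\eta$ is small. By (15), Theorem 3.5 applies to $\mu',\nu'$ with $\tau/2$ in place of $\tau$. Together with Proposition 3.6 for both objects, it gives
$$\begin{aligned}\operatorname{Cov}_{X',Y'}&=\mathbb E\big\langle\Phi_{\nu'}\Gamma_{\mu'}^{\nu'}\Phi_{\mu'}^\top\log_{\varphi\mu'}X,\ \log_{\varphi\nu'}Y\big\rangle+O(\rho)\\&=\mathbb E\big\langle\Gamma_{\varphi\mu'}^{\varphi\nu'}\log_{\varphi\mu'}X,\ \log_{\varphi\nu'}Y\big\rangle+O(\eta).\end{aligned}$$
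By Assumption 3.2, the last expectation is uniformly Lipschitz in the two footpoints near $(\mu,\nu)$. By (15), it equals $\operatorname{Cov}_{X,Y}+O(\sqrt\varepsilon)$. The correlation bound follows from (15) and the lower bound on the variances. ∎

## Appendix D. Sharpness Proofs

**Proof of Theorem 3.7.** Put $m=d-2$, $\rho=\varepsilon^{1/3}$, $\delta=\rho^2$ and $D=r\partial_r$. Let $c_0$ be a small constant. The constants $C$ below do not depend on $c_0$. Set
$$L_0=\min\{\tfrac12\log\Lambda,\ \delta^{-1}\},\qquad r_1=\rho e^{-L_0}.$$
By the choice of $\varepsilon_0$ and $\Lambda_0$, we may assume $L_0\ge10$.

*The metric.* Fix a smooth nondecreasing function $\zeta$ that is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $r\le\rho/2$ put
$$U(r)=\frac{c_0\delta}{L_0}\int_0^r\zeta(s/r_1)\frac{ds}s .$$
On $[\rho/2,\rho]$, multiply this expression by a fixed cutoff in $r/\rho$, so that $U=0$ for $r\ge\rho$.

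Choose a smooth $0\le\beta\le1$ supported in $[\sqrt{r_1\rho},\rho/2]$, with $|D\beta|\le C$ and $\int\beta\,dr/r\ge L_0/4$. Put
$$W(r)=\vartheta\int_r^\infty\beta(s)\frac{ds}s,\qquad|\vartheta|\le\begin{cases}c_0\rho,&d\ge4,\\c_0\rho/\sqrt{L_0},&d=3.\end{cases}$$
Fix a nonzero smooth bump $0\le\chi(z)\le1$ supported in $|z|<1/4$. In (1) take $u=\chi^2U$ and $w=\chi W$.

For $r\le\rho/2$ we have $D^2U\ge0$ and $U\le c_0\delta\,\zeta(r/r_1)$. On the support of $\beta$ we have $U\ge c_0\delta/4$ and $DU=c_0\delta/L_0$. Since $\delta L_0\le1$,
$$(U+DU)^2\le4c_0DU\quad(r\le\rho/2),\qquad\vartheta^2\le4c_0\big(DU+(m-1)U\big)\quad\text{on }\operatorname{supp}\beta. \tag{16}$$

For $r<r_1$, substitute $\theta=e^{\alpha(z)J}\tilde\theta$ with $\alpha'(z)=\chi(z)W(0)$. This turns $g'$ locally into the round metric. So $g'$ is smooth, and transport along the axis through the tube rotates the normal plane of $J$ by the angle
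$$\alpha=W(0)\int\chi\,dz. \tag{17}$$

*Curvature.* The map to $(r,z)$ is a Riemannian submersion off the two singular sets $r=0$ and $r=\pi/2$. Its base is the unit hemisphere. Let $e_1,e_2$ be the horizontal unit vectors in the directions $r,z$, and let $\xi$ be a vertical unit vector. Put $\omega=w_r/(2\cos r)$ and $\mathsf A=\omega J\theta$. O'Neill's formulas [3, Ch. 9], with derivatives of $a$ taken on the base, give
$$\begin{aligned}\mathrm{Ric}(e_i,e_j)&=(1-2|\mathsf A|^2)\mathbf 1_{i=j}-m\operatorname{Hess}a(e_i,e_j)/a,\\\mathrm{Ric}(\xi,\xi)&=(m-1)(1-|\nabla a|^2)/a^2-\Delta a/a+2\langle\mathsf A,\xi\rangle^2,\\|\mathrm{Ric}(e_i,\xi)|&\le a^{-m-1}\,|e_{3-i}(a^{m+2}\omega)| .\end{aligned}$$

Consider first $r\le\rho/2$, and put
$$P=\frac{\chi\sqrt{DU}}r,\qquad R=\frac{\chi\sqrt{DU+(m-1)U}}r .$$
We have $|\mathsf A|\le C|\vartheta|$. Direct differentiation, using (16) in the third line, gives
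$$\begin{aligned}-\operatorname{Hess}a(e_1,e_1)/a&=1+\frac{2u_r\cot r+u_{rr}}{1-u}\ge1+\tfrac12P^2,\\-\operatorname{Hess}a(e_2,e_2)/a&=1+\frac{u_{zz}/\cos^2r-u_r\tan r}{1-u}=1+O(c_0),\\|\operatorname{Hess}a(e_1,e_2)|/a&=|\partial_r(u_z\tan r)|/a\le C\sqrt{c_0}\,P,\\(1-|\nabla a|^2)/a^2&\ge1+u/r^2-Cc_0 .\end{aligned}$$

Thus the entries of $\mathrm{Ric}-(d-1)g'$ at $(e_1,e_1)$, $(e_2,e_2)$ and $(\xi,\xi)$ are at least $\frac12P^2-Cc_0$, $-Cc_0$ and $\frac12R^2-Cc_0$, respectively. The mixed entries satisfy
$$|\mathrm{Ric}(e_1,e_2)|\le C\sqrt{c_0}\,P,\qquad|\mathrm{Ric}(e_1,\xi)|\le C|\vartheta|\le Cc_0,$$
$$|\mathrm{Ric}(e_2,\xi)|\le C\chi|\vartheta|r^{-1}\mathbf 1_{\operatorname{supp}\beta}\le C\sqrt{c_0}\,R .$$
Completing squares gives $\mathrm{Ric}\ge d-1-Cc_0>0$.

For $\rho/2\le r\le\rho$ we have $w=0$ and $|U|+|DU|+|D^2U|\le Cc_0r^2$. So $\mathrm{Ric}=d-1+O(c_0)$ there. The same formulas give, everywhere,
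$$|\mathrm{Ric}|\le d-1+Cc_0(1+\delta/r_1^2)\le\Lambda$$
in operator norm, once $c_0$ is small and $\Lambda\ge2d$.

*Distances.* Take a unit-speed minimizing geodesic for either the round metric or $g'$. Consider its arc between its first and last points in the region $\{r\le\rho,\ |z|\le1/4\}$. Let $\ell$ be the length of this arc, $T$ its vertical speed, and $\ell_0$ the base distance between its endpoints. Minkowski's inequality gives
$$\ell^2\ge\ell_0^2+\Big(\int T\Big)^2 .$$

The base geodesic between the endpoints stays in $r\le2\rho$. Lift it horizontally, and superimpose a constant-speed motion in $\theta$ that reaches the correct endpoint. This shows $\ell^2\le\ell_0^2+(2\pi\rho)^2$. Therefore $\int T\le2\pi\rho$ and $\ell\le1$.

We have $|u|+|aw|\le Cc_0\delta$, because $|W(r)|\le|\vartheta|\log(\rho/r)$ for $r\le\rho$. The speed of the arc in the other metric is thus at most $1+Cc_0(\delta T+\delta^2)$. Its length there is at most $\ell+Cc_0(\delta\rho+\delta^2)\le\ell+\varepsilon$. Hence the identity is an $\varepsilon$-isometry.

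*Random objects.* Let $\mu,\nu$ be the points of the axis with $z=-\frac12$ and $z=\frac12$. The projection to the base is $1$-Lipschitz, so arcs of the axis shorter than $\pi$ are minimizing in both metrics. In particular, the arc from $\mu$ to $\nu$ is $\frac12$-extendable.

Let $e$ be a unit vector in the plane of $J$, let $s=\pm1$ be a fair sign, and put
$$X=\exp_\mu(se/20),\qquad Y=\exp_\nu(sJe/20).$$
The two metrics agree on the balls of radius $1/5$ about $\mu$ and $\nu$. In both metrics, the unique Fréchet means are therefore the midpoints $\mu,\nu$, and the logarithms and variances agree. On the round sphere these minima are nondegenerate, so Assumption 3.2 holds for a fixed $\tau_0$.

The round correlation is $\langle e,Je\rangle=0$. The correlation in $g'$ is $\langle e^{\alpha J}e,Je\rangle=\sin\alpha$. By (17), varying $\vartheta$ produces every angle with $|\alpha|\le c\rho L_0$ if $d\ge4$, and every angle with $|\alpha|\le c\rho\sqrt{L_0}$ if $d=3$. Taking the largest available $\alpha\le\pi/2$ gives the stated bounds. If $d\ge4$ and $\rho\log\Lambda$ is large, all of $[-\pi/2,\pi/2]$ is available. ∎

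**Proof of Corollary 3.8.** Correlations lie in $[-1,1]$, so Theorem 3.4 gives the upper bound. Theorem 3.7 gives the lower bound. ∎
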